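# Tight bounds for maximum-margin ReLU networks in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide two-layer ReLU network with vanishing weight decay is a maximum $\ell_1$-margin classifier over a continuum of features. We study it on a noiseless Gaussian halfspace, with $n\gg d\gg1$. For $n$ up to about $d^{5/2}$, we show that the maximum margin is asymptotic to $0.5488\ldots\times(d/n)^{1/3}$, where the constant comes from the ground state energy of a spherical spin glass. Beyond $d^{5/2}$ the constant drops. Below this threshold, every network with three quarters of the maximum margin has error at least of order $d^{-1/2}$, and networks with almost maximal margin attain this order. Near $n=d^{5/2}$, every maximum-margin network therefore has error $(d/n)^{1/3}$, while a linear interpolator has error at most $d/n$, both up to logarithms. For larger, subexponential sample sizes, we show that the sparsest maximum-margin networks have error $n^{-1/3}$ up to fixed powers of $d$.

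## 1 Introduction

A common explanation for the generalization of overparameterized networks is that training selects a simple interpolator. For wide two-layer networks, weak weight decay selects the maximum $\ell_1$-margin classifier over the dictionary of all neurons [WLLM19]. Under additional assumptions, so does gradient flow [CB20]. Since the $\ell_1$-norm promotes sparsity, one hopes that this classifier adapts to ground truths made of few neurons [Bac17].

Stojanovic, Donhauser and Yang [SDY22] tested this hope on a finite dictionary of independent Gaussian features. They found that the classifier overfits the samples near the decision boundary, so that its error is about $n^{-1/3}$ even for a one-sparse ground truth. Their lower bound needs the margin with its exact constant, which they obtain from Gaussian comparison inequalities. ReLU features are neither independent nor Gaussian, and known results for networks on separable data point the other way: the decision boundary is linear for symmetric samples [LLWA21] and for nearly orthogonal ones [FVBS23]. We address two problems in the high-dimensional regime where a halfspace can be learned, $n\gg d\gg 1$.

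**Problem 1: the size of the margin.** A network can fit the ground truth with two neurons. It can also use many neurons to push individual samples away from the boundary.

> *(Q1): What is the maximum margin of a two-layer network when all its features are learned?*

Theorem 1 gives the answer with its exact constant for $n$ up to about $d^{5/2}$, and shows that the formula fails beyond that point.

**Problem 2: adaptivity to a linear ground truth.** In high dimensions, memorizing a sample need not affect any typical test point. A large margin could therefore be harmless.

> *(Q2): Does the maximum-margin network learn a halfspace as fast as a linear classifier?*

Theorems 2 and 3 show that it does not. A linear classifier reaches error $o(d^{-1/2})$ with about $d^{3/2}$ samples. The network cannot do so with fewer than about $d^{5/2}$.

## 2 Setting

We use the noiseless data model of [SDY22]. The inputs $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_d)$, and $y_i=\operatorname{sgn}\langle x_i,w^*\rangle$ for a unit vector $w^*$. With $\sigma(t)=\max(t,0)$, a *network* is a function
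$$f(x)=\int_{S^{d-1}}\sigma(\langle w,x\rangle)\,\mu(dw),$$
where $\mu$ is a finite signed measure. Its *cost* is the total variation of $\mu$, and its *width* is the size of the support of $\mu$. For a finite network with balanced layers, the cost is half the sum of the squared weights.

Let $\mathcal F$ be the set of networks of cost at most one. The margin, maximum margin and prediction error are
$$\gamma(f)=\min_i y_if(x_i),\qquad \gamma_*=\max_{f\in\mathcal F}\gamma(f),\qquad R(f)=\mathbb P(yf(x)\le0),$$
where $(x,y)$ is a fresh sample. By compactness and Carathéodory's theorem, a network of finite width attains $\gamma_*$.

Throughout, we assume
$$d\to\infty,\qquad n/d\to\infty,\qquad \log n=o(d),\tag{1}$$
and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive universal constants unless stated otherwise. We write $A\preceq B$ if $A\le B\log^Cn$. Finally, set
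$$r=(d/n)^{1/3},\qquad \rho=\sqrt{2/\pi},\qquad e_2=\rho\int_0^1\frac{dt}{(1-t^2)^{1/4}},\qquad \kappa_0=\frac1{\sqrt{12}}\Big(\frac{6e_2^2}{\rho}\Big)^{1/3}=0.5488\ldots$$

## 3 Main Results

The first two theorems concern the range
$$n=o\big(d^{5/2}/\log^{3/2}d\big).\tag{2}$$
The third covers all of (1). Section 4 outlines the proofs, and the appendices give them in full.

### 3.1 Main result for the margin

**Theorem 1 (Maximum margin).**

(a) Under (2), $\gamma_*/r\to\kappa_0$ in probability.

(b) If $n\ge d^{5/2}\log^Cn$, then w.h.p. $r\preceq\gamma_*\le0.74\,\kappa_0r$.

**The threshold $d^{5/2}$.** About $nr=n^{2/3}d^{1/3}$ samples lie within distance $r$ of the true boundary. At $n=d^{5/2}$ this number reaches $d^2$, the order of the dimension of the space of quadratic forms. Below the threshold, the network can use its quadratic component to memorize these samples. Above it, that component has too few degrees of freedom.

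### 3.2 Main result for the prediction error

**Theorem 2 (Error plateau).** Assume (2).

(a) W.h.p., every $f\in\mathcal F$ with $\gamma(f)\ge\frac34\gamma_*$ satisfies
$$\frac c{\sqrt d}\le R(f)\preceq\Big(\frac dn\Big)^{1/3}.$$

(b) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, w.h.p., some $f\in\mathcal F$ has $\gamma(f)\ge(1-\varepsilon)\gamma_*$ and $R(f)\le C_\varepsilon/\sqrt d$.

**Tightness.** Over the whole range (2), the smallest error compatible with an almost maximal margin has exact order $d^{-1/2}$. At $n=d^{5/2}/\log^2d$, the two sides of (a) agree up to logarithms, and so they determine the error of every maximum-margin network.

**Suboptimality of margin maximization.** By the VC bound, every linear interpolator has error $\preceq d/n$. The network is thus polynomially worse when $n=d^\alpha$ with $3/2<\alpha<5/2$. The lower bound holds at every width and under every tie-breaking rule, even one that knows $w^*$. By [WLLM19], it also applies to global minimizers of the logistic loss for wide networks with sufficiently small weight decay.

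### 3.3 Main result for larger sample sizes

**Theorem 3 (All subexponential sample sizes).** The following hold w.h.p.

(a) Let $(n/d)^{2/3}\log^Cn\le N\le n$. Every network that maximizes the margin among those in $\mathcal F$ of width at most $N$ has margin $\succeq r$ and satisfies
$$\frac n{dN^2}\preceq R(f)\preceq\Big(\frac dn\Big)^{1/3}.$$

(b) Every network of least width among the maximizers over all of $\mathcal F$ satisfies
$$d^{-4}\Big(\frac dn\Big)^{1/3}\preceq R(f)\preceq\Big(\frac dn\Big)^{1/3}.$$

At the smallest width allowed in (a), the error is $(d/n)^{1/3}$ up to logarithms, for all $n$ and $d$ satisfying (1). Part (b) shows that the exponent $1/3$ in $n$ survives when the margin is maximized without a width constraint.

### 3.4 Discussion of the assumptions

**The order of the margin is not enough.** Proposition 3 gives an infinitely wide network with margin $\succeq\gamma_*$ and error $O(n^{-2})$. Hence no argument that knows the margin only up to logarithmic factors can prove our lower bounds. Theorem 2 uses the constant in the margin, and Theorem 3 uses the width.

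**Limitations.** Our inputs are Gaussian and our neurons have no bias. The results concern margin maximization, and we do not prove that gradient descent reaches a maximizer. For $n$ well below $d^{5/2}$, we do not locate the error of the exact maximizer within the interval of Theorem 2(a). The lower bound of Theorem 3(b) exceeds $d/n$ only once $n$ is above about $d^7$.

## 4 Proof overview

Theorems 1 and 2 follow the two-step scheme of [SDY22]. We first construct a network with a large margin, and then control all networks whose margin is comparable.

**Proposition 1 (Localization).** Assume (2) and fix $\varepsilon>0$. W.h.p., some $f\in\mathcal F$ has $\gamma(f)\ge(1-\varepsilon)\kappa_0r$ and $R(f)\le C_\varepsilon/\sqrt d$.

**Proposition 2 (Uniform convergence).** Assume only (1). W.h.p., $\gamma_*\le(\kappa_0+o(1))r$, and every $f\in\mathcal F$ with $\gamma(f)\ge0.74\,\kappa_0r$ has $R(f)\ge c/\sqrt d$.

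**Notation.** Rotate so that $w^*$ is the first basis vector, and put $p=d-1$. Write $x=(z,\xi)$ and $w=(a,u)$ with $\xi,u\in\mathbb R^p$. The *trace* of a network on the true boundary is $g(\xi)=f(0,\xi)$. Norms $\|g\|_q$ refer to the standard Gaussian measure, $|\cdot|$ is the Euclidean norm, and $Z\sim\mathcal N(0,1)$. Given all $(|z_i|,\xi_i)$, the labels are independent uniform signs.

### 4.1 Preliminary step 1: the samples near the boundary

For a constant $e>0$, define
$$s=s(e)=\Big(\frac{6e^2d}{\rho n}\Big)^{1/3},\quad M=n\rho s,\quad b_i=y_i\Big(1-\frac{|z_i|}s\Big)_+,\quad \eta=\frac{\sqrt p}{|b|},\quad\theta_i=\eta b_i.$$
Note that $\kappa_0r=s(e_2)/\sqrt{12}$. The density of $|z|$ at zero is $\rho$, and we have $s\to0$ and $M\to\infty$. Chebyshev's inequality therefore gives, w.h.p. and up to factors $1+o(1)$,
$$\|b\|_1=\frac M2,\quad |b|^2=\frac M3,\quad\sum_ib_iz_i=\frac{Ms}6,\quad e\eta=\frac s{\sqrt2},\quad e\sqrt p\,|b|=\frac{Ms}{\sqrt{18}}.\tag{3}$$
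The vector $\theta$ is independent of the $\xi_i$, and
$$\sum_i\theta_i^2=p,\qquad\max_i|\theta_i|\le\eta\asymp r,\qquad\sum_i|\theta_i|\le2p/\eta.\tag{4}$$

### 4.2 Preliminary step 2: reduction to a spin glass

For $u\in S^{p-1}$, let $H_\psi(u)=\frac1p\sum_i\theta_i\psi(\langle u,\xi_i\rangle)$. We need the parts of $|t|$ of Hermite degree at least two and at least four:
$$\psi_2(t)=|t|-\rho,\qquad\psi_4(t)=\psi_2(t)-\tfrac\rho2(t^2-1).$$
Put $e_4=\sqrt{1-\rho^2}$.

**Lemma 1.** W.h.p.,
$$\sup_u|H_{\psi_2}|\le e_2+o(1),\qquad\sup_u|H_{\psi_4}|\le e_4+o(1),\qquad\sup_u|H_{t^2-1}|\le2+o(1).$$

Lemma 1 bounds a weighted average over the samples. The next lemma matches its first bound *at every sample simultaneously*, using a random neuron. It is the main technical step.

**Lemma 2.** Assume (2) and fix $\varepsilon>0$. There are constants $e'\ge(1-\varepsilon)e_2$ and $C_\varepsilon$ such that, w.h.p., there is a symmetric random vector $U\in\mathbb R^p$, whose law depends on the data, with the following properties.

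1. Uniformly over $i\le n$, $\mathbb E_U|\langle U,\xi_i\rangle|=\rho+e'\theta_i+o(\eta)$.
2. We have $\mathbb E_U|U|^2=1$, $\mathbb E_U(|U|^2-1)^2\le C_\varepsilon/p$ and $\|\mathbb E_UUU^\top\|_{\rm op}\le C_\varepsilon/p$.
3. Each $\langle U,\xi_i\rangle$ has a density bounded by $C_\varepsilon$.

The same holds with $-\theta$ in place of $\theta$.

### 4.3 Proof sketch for the error bounds

**Step 1: errors come from the trace.** Where $g(\xi)\neq0$, the decision boundary is displaced by at least $|g(\xi)|$. This gives $R(f)\ge c\|g\|_1$.

**Step 2: a large margin forces a quadratic component.** Without this component, $e_4$ would replace $e_2$, and the margin would shrink by the factor $(e_4/e_2)^{2/3}=0.7353\ldots$. A quadratic component that correlates with the labels cannot vanish on test points. This gives Theorem 2.

**Step 3: few neurons cannot cancel.** For Theorem 3 we look at a Hermite component of polylogarithmic degree. For a network of width $N$, it is a matrix of rank at most $N$. Memorization forces its nuclear norm to be $\succeq1$, and therefore $\|g\|_2\succeq N^{-1/2}$.

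**Novelty of the proofs compared to the analysis in [SDY22].** The convex Gaussian min-max theorem used there does not apply to ReLU features, and Lemmas 1 and 2 replace it. Lemma 2 requires precision $o(\eta)$ along a random path that depends on all the data. We obtain it by showing that deleting one sample changes the *law of the path* only by a likelihood ratio with bounded second moment.

## 5 Related Work

**Related work on error bounds for maximum-margin classifiers.** For independent features, the upper bound $n^{-1/3}$ is due to [CKLvdG21], and the matching lower bound to [SDY22]. Theorem 1 of the latter paper, and its explanation in terms of samples near the boundary, are our starting point. For networks, [WLLM19, CB20] prove upper bounds in terms of the margin. Non-rigorous learning curves in fixed dimension, including exponents close to $1/3$ for kernels, appear in [PPG+20]. The results of [LLWA21, FVBS23] concern leaky ReLU networks on symmetric or nearly orthogonal samples, and [KYS23] studies label noise. We know of no earlier published result giving the margin constant, or an error lower bound above $d/n$, in the regime (1).

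**Related work on proof techniques.** Lemma 1 combines the ground state formula of [CS17, JT17] with a Lindeberg argument as in [CH06]. Following the top eigenspace of the Hessian outward from the origin is due to Subag [Sub21]. Gaussian steps whose covariance is built from a resolvent appear in [JSS25]. Those works optimize the total energy, whereas Lemma 2 controls each sample. Proposition 3 develops the idea of memorizing by one tangent step [Dan20, BELM20]. For linear regression, [CL22] shows that sparse interpolators cannot hide the noise they fit. Lemma 5 is a counterpart for dependent features.

## 6 Future work

**Further plateaus.** We conjecture a transition at $n=d^{(3\ell-1)/2}$ for every even $\ell$, preceded by an error lower bound of order $d^{-(\ell-1)/2}$. Theorems 1 and 2 prove the case $\ell=2$. The general case seems to require a version of Lemma 2 for models in which Hessian ascent does not reach the ground state.

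**Training dynamics.** By Theorem 2, a training method with error $o(d^{-1/2})$ in the range (2) must stay below three quarters of the maximum margin. It would be interesting to know which side of this trade-off gradient descent takes at polynomial width.

## 7 Conclusion

We determined the maximum margin of two-layer ReLU networks on Gaussian halfspaces up to about $d^{5/2}$ samples, together with the order of the least error compatible with approaching it. The failure of adaptivity found in [SDY22] persists when the features are learned, at sample sizes polynomial in the dimension.

## A Preliminary technical tools

We freely use standard concentration, symmetrization, contraction and comparison inequalities [Ver18]. We also need one result from spin glass theory.

**Ground state formula [CS17, JT17].** Let $K$ be an even polynomial with nonnegative coefficients and $K(0)=0$. Let $H$ be a centered Gaussian process on $S^{p-1}$ with covariance $K(\langle u,u'\rangle)/p$. Then
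$$\lim_{p\to\infty}\mathbb E\max_uH(u)=\inf_\phi\frac12\int_0^1\Big(K''(t)\phi(t)+\frac1{\phi(t)}\Big)dt,\tag{5}$$
where $\phi$ ranges over the positive, continuous, nonincreasing, concave functions on $[0,1]$.

**Lemma 3.** For $f\in\mathcal F$ with trace $g$, we have $R(f)\ge c\|g\|_1$. Moreover, for $h\in(0,1]$ and $t\ge0$,
$$\mathbb P(yf\le-h/2)\ge ch\,\mathbb P(|g|\ge h),\qquad\mathbb P(|g|>1+t)\le e^{-t^2/2}\,\mathbb P(|g|>1).\tag{6}$$

*Proof.* The function $f$ is 1-Lipschitz. So $yf(x)\le|z|-|g(\xi)|$ whenever $z$ and $g(\xi)$ have opposite signs. This gives the first bound in (6), and also $R(f)\ge c\,\mathbb E\min(|g|,1)$.

Since $\|g\|_1\le\mathbb E\sigma(Z)<1/2$, we have $\mathbb P(|g|>1)<1/2$. The second bound in (6) then follows from Gaussian isoperimetry. Integrating it gives $\|g\|_1\le C\,\mathbb E\min(|g|,1)$. ∎

**Lemma 4.** Let $\mathbb P_n$ be the empirical measure. W.h.p., for all $f\in\mathcal F$, $t\in[-1,1]$ and $\epsilon\in(0,1]$,
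$$\mathbb P(yf\le t)\le2\,\mathbb P_n(yf<t+\epsilon)+\frac{d\log^Cn}{\epsilon^2n},$$
and the same holds with $\mathbb P$ and $\mathbb P_n$ exchanged. In particular, $\gamma(f)\succeq r$ implies $R(f)\preceq r$.

*Proof.* We may assume that $\epsilon\ge n^{-1/2}$ and, after shrinking the interval slightly, that $t,\epsilon\in n^{-1}\mathbb Z$. Inputs with $|x|>2\sqrt d$ have probability at most $n^{-5}$, and we replace them by zero.

By contraction, the Rademacher average of $\{yf\}$ on any $k$ points is at most $C\sqrt{d/k}$. Its fat-shattering dimension at scale $c\epsilon$ is therefore $O(d/\epsilon^2)$. Clip the class to $[t,t+\epsilon]$. By [AB99, Theorem 12.8], on any $2n$ points it has an $\epsilon/4$-cover in sup norm whose cardinality has logarithm $O(d\epsilon^{-2}\log^2n)$. Thresholding the cover at $t+\epsilon/2$ gives, for each $f$, a set $E$ with $\{yf\le t\}\subset E\subset\{yf<t+\epsilon\}$.

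Take two independent samples and swap their $i$-th points independently at random. Let $E_1,E_2$ be the numbers of points of $E$ in the two samples. By Hoeffding's inequality, $E_1\ge2E_2+D$ has probability at most $e^{-cD}$. Choose $D=Cd\epsilon^{-2}\log^2n$ and take a union bound over $E$, $t$ and $\epsilon$.

Finally, a binomial median is within one of the mean. Either sample can thus be replaced by the population, at the price of doubling the failure probability and adding two to $D$. ∎

## B Proof of Theorems 1 and 2

Propositions 1 and 2 give Theorem 1(a) and Theorem 2(b). Under (2) they also give $\frac34\gamma_*\ge0.74\,\kappa_0r$ w.h.p., so Theorem 2(a) follows from Proposition 2 and Lemma 4.

If $\gamma_*\ge0.74\,\kappa_0r$, the same two results give $d^{-1/2}\preceq r$, that is, $n\preceq d^{5/2}$. This proves the upper bound in Theorem 1(b). The lower bound is contained in Proposition 3.

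### B.1 Proof of Localization Proposition 1

Take $e=e_2$ in Section 4.1. Let $U^+$ and $U^-$ be given by Lemma 2 for $\theta$ and $-\theta$, and define
$$f(z,\xi)=\frac12\mathbb E\,\sigma\Big(\frac{z+\sqrt2\langle U^+,\xi\rangle}{\sqrt3}\Big)-\frac12\mathbb E\,\sigma\Big(\frac{-z+\sqrt2\langle U^-,\xi\rangle}{\sqrt3}\Big).$$
Since $\mathbb E|U^\pm|^2=1$, the cost is at most one. Put $h^\pm(\xi)=\mathbb E|\langle U^\pm,\xi\rangle|$. By symmetry of $U^\pm$,
$$g=\frac{h^+-h^-}{\sqrt{24}},\qquad\partial_zf=\frac{\mathbb P(\sqrt2\langle U^+,\xi\rangle>-z)+\mathbb P(\sqrt2\langle U^-,\xi\rangle>z)}{\sqrt{12}}\ge\frac1{2\sqrt{12}}.$$

**The margin.** By property 3, $\partial_zf(z,\xi_i)=(1+O(|z|))/\sqrt{12}$. By property 1 and (3), $g(\xi_i)=(e'/e_2)\,sb_i/\sqrt{12}+o(s)$. Since $f$ is increasing in $z$, we get, uniformly in $i$,
$$\sqrt{12}\,y_if(x_i)\ge(1-\varepsilon)(s-|z_i|)_++\min(|z_i|,s)-o(s)\ge(1-\varepsilon-o(1))\,s.$$
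This is the required margin, after renaming $\varepsilon$.

**The error.** By property 2, each $h^\pm$ is $O(p^{-1/2})$-Lipschitz and has Gaussian mean $\rho\,\mathbb E|U^\pm|=\rho+O(p^{-1/2})$. The Gaussian Poincaré inequality gives $\|g\|_2=O(p^{-1/2})$. The lower bound on $\partial_zf$ shows that an error requires $|z|\le2\sqrt{12}\,|g(\xi)|$. Hence $R(f)\le C_\varepsilon/\sqrt d$. ∎

### B.2 Proof of Uniform Convergence Proposition 2

All estimates hold w.h.p., uniformly over $f\in\mathcal F$ with $\gamma(f)\ge0$. Write $\hat u=u/|u|$, and interpret terms carrying a factor $|u|$ as zero when $u=0$.

**Step 1: the linear part of the trace is small.** We have
$$2g(\xi)=\langle v,\xi\rangle+\int|\langle u,\xi\rangle|\,d\mu,\qquad v=\int u\,d\mu.$$
The function $(-yf)_+$ vanishes on the sample. Symmetrization and contraction give $\mathbb E(-yf)_+=O_P(\sqrt{d/n})$. By (6), $g\to0$ in probability. Since $\|g\|_4\le C$, it follows that $|v|\le2\|g\|_2=o(1)$.

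**Step 2: a weighted average of the margins.** Take any $e>0$ in Section 4.1. We use the identity
$$\sigma(az+\langle u,\xi\rangle)=\sigma(\langle u,\xi\rangle)+z\int_0^a\mathbf 1\{tz+\langle u,\xi\rangle>0\}\,dt.$$
The weight $b_iz_i$ depends only on $|z_i|$. Given $|z_i|$, the point $x_i$ lies in any fixed halfspace through the origin with probability $1/2$. Symmetrization and Dudley's bound for a VC class give
$$\sup_{w\ne0}\Big|\sum_ib_iz_i\big(\mathbf 1\{\langle w,x_i\rangle>0\}-\tfrac12\big)\Big|=O_P(\sqrt d\,s|b|)=o(Ms).$$
Step 1 and (3) give $\langle v,\sum_ib_i\xi_i\rangle=o(Ms)$. The random signs give $\sum_ib_i=O_P(|b|)=o(Ms)$. Therefore
$$2\gamma(f)\|b\|_1\le2\sum_ib_if(x_i)=\int\Big[a\sum_ib_iz_i+\sqrt p\,|b|\,|u|\,H_{\psi_2}(\hat u)\Big]d\mu+o(Ms).\tag{7}$$

Now take $e=e_2$. Since $a^2+|u|^2=1$, Lemma 1 and (3) bound the absolute value of the integrand by
$$(1+o(1))\,Ms\sqrt{\tfrac1{36}+\tfrac1{18}}=(1+o(1))\frac{Ms}{\sqrt{12}}.$$
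As $2\|b\|_1=(1+o(1))M$, this proves $\gamma_*\le(\kappa_0+o(1))r$.

**Step 3: the quadratic part is large.** Take $e=e_4$ instead, and put
$$S=\frac1{p|b|}\sum_ib_i(\xi_i\xi_i^\top-I),\qquad D=\int|u|\,\hat u^\top S\hat u\,d\mu.$$
Insert $\psi_2=\psi_4+\frac\rho2(t^2-1)$ in (7), and bound the part containing $\psi_4$ as in Step 2. This gives
$$\gamma(f)M\le(1+o(1))\frac{Ms}{\sqrt{12}}+\frac\rho2\,p|b|D.$$
Here $s/\sqrt{12}=(e_4/e_2)^{2/3}\kappa_0r$. Since $\int_0^1(1-t^2)^{-1/4}dt=\frac12B(\frac12,\frac34)=1.1981\ldots$, we have
$$(e_4/e_2)^2=\frac{\pi/2-1}{(1.1981\ldots)^2}<0.398<0.74^3.$$
So $\gamma(f)\ge0.74\,\kappa_0r$ implies $p|b|D\ge cMs$. By (3), $D\ge c/\sqrt p$.

**Step 4: a bounded test function.** The last bound of Lemma 1 gives $\|S\|_{\rm op}\le3/\sqrt p$, and hence $\|S\|_F\le3$. Let $\Psi(\xi)=\xi^\top S\xi$. For small real $t$, tilting the Gaussian measure gives
$$\mathbb E\big[|\langle u,\xi\rangle|e^{t\Psi}\big]=\rho\,\big(u^\top(I-2tS)^{-1}u\big)^{1/2}\,\mathbb Ee^{t\Psi}.$$
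Both sides are analytic for $|t|<1/(8\|S\|_{\rm op})$, so the identity holds at $t=\mathrm i$. The linear part of $g$ is odd and contributes nothing. Expanding the square root, we obtain
$$\mathbb E\big[g\,e^{\mathrm i\Psi}\big]=\frac\rho2\Big(\int|u|\,d\mu+\mathrm iD+O(1/p)\Big)\,\mathbb Ee^{\mathrm i\Psi}.$$
Moreover, $|\mathbb Ee^{\mathrm i\Psi}|=\det(I+4S^2)^{-1/4}\ge e^{-\|S\|_F^2}\ge c$. Thus $\|g\|_1\ge c(D-O(1/p))\ge c/\sqrt p$, and Lemma 3 completes the proof. ∎

## C Proof of Theorem 3

The theorem follows from Lemma 4 and three propositions.

**Proposition 3.** W.h.p., $\mathcal F$ contains a network of width $\preceq r^{-2}$ with margin $\succeq r$. It also contains a network with margin $\succeq r$ and error $O(n^{-2})$.

**Proposition 4.** Fix $A>0$. W.h.p., every $f\in\mathcal F$ of width $N\le n$ with $\gamma(f)\ge r/\log^An$ has $R(f)\succeq n/(dN^2)$. The exponent of the logarithm may depend on $A$.

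**Proposition 5.** W.h.p., the least width of a maximum-margin network is at most $n$ and is $\preceq d^2r^{-2}$.

Propositions 3 and 4 give the margin and the lower bound in part (a). Inserting $N\preceq d^2r^{-2}$ and $n/d=r^{-3}$ in Proposition 4 gives the lower bound in part (b). Lemma 4 gives both upper bounds.

### C.1 Proof of Proposition 3

Let $\mathcal I=\{i:|z_i|\le r\}$, $\bar\xi=\sqrt p\,\xi/|\xi|$ and $\pi_{il}=\langle\bar\xi_i,\bar\xi_l\rangle/p$. W.h.p., we have $|\mathcal I|\le d/r^2$, all $|\xi_l|/\sqrt p$ lie in $[\frac12,2]$, and $|\pi_{il}|\le C\sqrt{\log n/p}\le\frac12$ for $i\ne l$.

Put $\omega=10\sqrt{\log n}$, $\tau=1/\omega$ and $\lambda=r/\log^2n$, and define
$$\Delta(u)=\frac\lambda p\sum_{i\in\mathcal I}y_i\sin(\omega\langle u,\bar\xi_i\rangle)\,\bar\xi_i.$$
Call $u$ *good* if $|\Delta(u)|\le1$ and $|\langle\Delta(u),\bar\xi_l\rangle|\le\tau$ for all $l\le n$. For fixed $u$, Hoeffding's inequality over the labels bounds all these quantities by $C\lambda r^{-1}\log n\le\tau$, with probability at least $1-n^{-10}$. So, w.h.p. over the data, a vector $u\sim\mathcal N(0,I/p)$ is good with probability at least $1-n^{-9}$.

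Let $J=\lceil10\log n\rceil$. Polynomials of degree at most $J$ satisfy Bernstein's inequality $|P'(0)|\le J\sup_{[-1,1]}|P|$. By duality, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $J$, with $\int P\,d\nu=P'(0)$ for all such $P$. With independent $u,u'\sim\mathcal N(0,I/p)$, define
$$h(\xi)=\mathbb E\Big[\mathbf 1\{u\text{ good}\}\int\sigma(\langle u+\tau u'+t\Delta(u),\xi\rangle)\,\nu(dt)\Big].$$
This network has cost at most $3J$.

Evaluate the integrand at $\bar\xi_l$ and average over $u'$. This replaces $\sigma$ by a function with derivative $\Phi(\cdot/\tau)$, where $\Phi$ is the normal distribution function. For good $u$, the resulting function of $t$ is entire, and its derivative is bounded by $C$ on the complex disc $|t|\le2$. Its Taylor polynomial of degree $J$ thus has error $O(2^{-J})$ on $[-1,1]$. Applying $\nu$ and then removing the indicator gives
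$$h(\bar\xi_l)=\lambda\sum_{i\in\mathcal I}y_i\,\pi_{il}\,k(\pi_{il})+O(n^{-2}),\qquad k(t)=\mathbb E\big[\sin(\omega Z)\Phi(Z'/\tau)\big],$$
where $Z,Z'$ are standard normal with correlation $t$.

We have $k(0)=0$, and Gaussian integration by parts gives
$$k'(t)=\frac\omega{\sqrt{2\pi(1+\tau^2)}}\exp\Big(-\frac{\omega^2}2\Big(1-\frac{t^2}{1+\tau^2}\Big)\Big).$$
Hence $k(1)\ge c\tau$, while $|k(t)|\le n^{-10}$ for $|t|\le\frac12$. It follows that
$$h(\bar\xi_l)=\lambda k(1)\,y_l\,\mathbf 1\{l\in\mathcal I\}+O(n^{-2}).$$
The network $\sigma(z)-\sigma(-z)+h(\xi)$ therefore has margin $\succeq r$ and cost $\preceq1$. We rescale it into $\mathcal F$.

The same computation applies to an independent test point. By Markov's inequality, w.h.p. the following holds for all $\xi$ outside a set of measure $n^{-2}$: the bounds on $|\xi|$ and on the correlations are valid, and $|\langle\Delta(u),\bar\xi\rangle|>\tau$ has probability at most $n^{-6}$ over $u$. For such $\xi$ we get $h(\xi)=O(n^{-2})$. So the error is $O(n^{-2})$.

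For the finite network, replace the expectation and the integral defining $h$ by an average of $N$ independent samples. Their values at each $\xi_l$ have sub-Gaussian norm $O(J)$. With positive probability, the cost remains $O(J)$ and all values change by $O(J\sqrt{\log n/N})$. So $N\preceq r^{-2}$ suffices. ∎

### C.2 Proof of Proposition 4

We use the following inequality, which does not depend on the dimension. It is proved in Appendix D.3.

**Lemma 5.** Let $g=\sum_{j\le N}c_j\sigma(\langle u_j,\cdot\rangle)$, with unit vectors $u_j$ and $\sum_j|c_j|\le1$. Let $q:S^{p-1}\to[-1,1]$ be even and 1-Lipschitz. If $\sum_jc_jq(u_j)\ge\kappa>0$, then
$$\|g\|_2\ge\frac{c\,\kappa^{7/2}}{\sqrt N\,\log^{5/4}(2N/\kappa)}.$$

Put $\gamma=r/\log^An$ and $\mathcal I=\{i:|z_i|\le\gamma/2\}$, so that $|\mathcal I|\asymp n\gamma$ w.h.p. For $i\in\mathcal I$ we have $y_ig(\xi_i)\ge\gamma/2$.

Let $Q(u)=\sum_{i\in\mathcal I}y_i|\langle u,\xi_i\rangle|$. This function is linear on each of at most $2n^p$ cones, which do not depend on the labels. The matrix with rows $(\xi_i)_{i\in\mathcal I}$ has operator norm $O(\sqrt{nr})$. Apply Hoeffding's inequality to the gradient of $Q$, with a union bound over the cones and over a $\frac12$-net of directions. W.h.p., the Lipschitz constant of $Q$ is at most
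$$\Lambda=C\sqrt{nr\cdot d\log n}=Cnr^2\sqrt{\log n}.$$
The same bound holds for $|\sum_{i\in\mathcal I}y_i\xi_i|$.

Write the trace $g$ as in Lemma 5, and put $v=\sum_jc_ju_j$ and $q=Q/\Lambda$. Since $Q(0)=0$, the function $q$ satisfies the hypotheses of that lemma. Summing $2y_ig(\xi_i)\ge\gamma$ over $\mathcal I$ gives
$$|v|+\sum_jc_jq(u_j)\ge\gamma|\mathcal I|/\Lambda\succeq1.$$
Since $|v|\le2\|g\|_2$, Lemma 5 yields $\|g\|_2\succeq N^{-1/2}$.

Next, Lemma 4 and (6) give $\mathbb P(|g|\ge h)\preceq r^3/h^3$ for $h\le1$. Together with the tail bound in (6), this gives $\|g\|_3^3\preceq r^3$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$R(f)\ge c\|g\|_1\ge c\,\frac{\|g\|_2^4}{\|g\|_3^3}\succeq\frac1{N^2r^3}=\frac n{dN^2}.\qquad∎$$

### C.3 Proof of Proposition 5

Let $f$ be any maximizer. We first count its support vectors, the samples with $y_if(x_i)=\gamma_*$. By Propositions 2 and 3, $r\preceq\gamma_*\le r$. Put $\tau=(d\log n)^{-1/2}$. Lemma 4 gives
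$$\mathbb P\big(yf\le(1-\tau)\gamma_*\big)\preceq dr.$$

Since $f$ is positively homogeneous, the set $\{yf\le(1+\tau)\gamma_*\}$ is the dilation of $\{yf\le(1-\tau)\gamma_*\}$ by $\lambda=(1+\tau)/(1-\tau)$. The associated Gaussian density ratio is $\lambda^de^{-(\lambda^2-1)|x|^2/2}$. It is bounded by a constant on $\{|x|^2\ge d-C\sqrt{d\log n}\}$, and the dilation of the complementary set has probability at most $1/n$. Hence $\mathbb P(yf\le(1+\tau)\gamma_*)\preceq dr$. By the reverse inequality in Lemma 4, the number of support vectors is $\preceq ndr=d^2r^{-2}$.

Among the maximizers of least width $N$, choose one with the most support vectors. Suppose it has fewer than $N$. Then some nonzero change of its $N$ coefficients leaves its values at the support vectors unchanged. Choose the sign of this change so that the cost does not increase. At least one coefficient then moves towards zero. Move until a coefficient vanishes or a new support vector appears. Either outcome contradicts our choice. So $N$ is at most the number of support vectors. ∎

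## D Technical Lemmas

In the proofs of Lemmas 1 and 2, we condition on the $z_i$ and assume (4).

### D.1 Comparison with a spin glass: Proof of Lemma 1

Let $\psi$ be one of the three functions, or its negative. It is even, has Gaussian mean zero, and satisfies $|\psi'(t)|\le C(1+|t|)$.

**Step 1: discretization.** The increment $\psi(\langle u,\xi\rangle)-\psi(\langle u',\xi\rangle)$ is centered and has sub-exponential norm at most $C|u-u'|$. By Bernstein's inequality and (4), with probability at least $1-2e^{-x}$,
$$|H_\psi(u)-H_\psi(u')|\le C|u-u'|\big(\sqrt{x/p}+\eta x/p\big).$$
Fix a $\delta$-net $\mathcal U$ of the sphere of size at most $(3/\delta)^p$. Chaining over finer nets shows that, w.h.p.,
$$\sup H_\psi\le\max_{\mathcal U}H_\psi+C\delta\log(3/\delta).$$
For fixed $\beta>0$, put $F=(\beta p)^{-1}\log\sum_{u\in\mathcal U}e^{\beta pH_\psi(u)}$. Then $0\le F-\max_{\mathcal U}H_\psi\le\beta^{-1}\log(3/\delta)$.

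**Step 2: Gaussian replacement.** One at a time, replace the vectors $(\psi(\langle u,\xi_i\rangle))_{u\in\mathcal U}$ by independent centered Gaussian vectors with the same covariance. Let $V$ be either version of the $i$-th vector. Let $\langle\cdot\rangle$ denote the Gibbs average on $\mathcal U$ formed from the other vectors, which is independent of $V$. Adding $V$ changes $\beta pF$ by $\ell(\beta\theta_i)$, where $\ell(t)=\log\langle e^{tV}\rangle$.

Jensen's inequality gives $1/\langle e^{tV}\rangle\le\langle e^{-tV}\rangle$. The coordinates of $V$ are uniformly sub-exponential. So Hölder's inequality gives, for $|t|\le c$,
$$\mathbb E\,\ell'(t)^2+\mathbb E|\ell'''(t)|\le C\,\mathbb E\big[\langle(1+|V|^3)e^{tV}\rangle\langle e^{-tV}\rangle\big]\le C.$$
The expectations of $\ell'(0)$ and $\ell''(0)$ agree for the two versions. The total change in $\mathbb EF$ is therefore at most
$$C\beta^2p^{-1}\sum_i|\theta_i|^3\le C\beta^2\eta\to0.$$
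By the Efron–Stein inequality, $\operatorname{Var}F\le Cp^{-2}\sum_i\theta_i^2\to0$.

We let $d\to\infty$, then $\beta\to\infty$, then $\delta\to0$. It remains to bound the expected maximum of the Gaussian process with covariance $K(\langle u,u'\rangle)/p$. Here $K(t)=\sum_kK_kt^k$, and the $K_k$ are the squared Hermite coefficients of $\psi$.

**Step 3: the Gaussian model.** Since $K(1)-K(t)\le K'(1)(1-t)$, Sudakov–Fernique comparison with a linear process bounds the expected maximum by
$$\sqrt{K'(1)}=\big(\mathbb E\psi'(Z)^2\big)^{1/2}.$$
This equals $e_4$ for $\psi_4$ and $2$ for $t^2-1$.

For $\psi_2$ we have $K'(t)=\frac2\pi\arcsin t$, so $K''(t)=\rho^2(1-t^2)^{-1/2}$. Split the process into independent parts of degree at most $k_0$ and greater than $k_0$. By the preceding comparison, the second part contributes at most $(\sum_{k>k_0}kK_k)^{1/2}$, which tends to zero as $k_0\to\infty$. To the first part apply (5) with the concave function $\phi(t)=\rho^{-1}(1-t^2)^{1/4}+\epsilon$. As $\epsilon\to0$, the resulting bound is at most $\rho\int_0^1(1-t^2)^{-1/4}dt=e_2$. ∎

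### D.2 Attaining the bound at every sample: Proof of Lemma 2

**Construction.** Fix an integer $L$ and a number $\epsilon\in(0,1)$. Choose a complex number $m_0$ with $|m_0|<1$, $\operatorname{Im}m_0>0$ and $\operatorname{Re}m_0=-(1-\epsilon)$. Put
$$\zeta=-m_0-1/m_0,\qquad\iota=\epsilon\operatorname{Im}m_0,$$
and note that $\operatorname{Im}\zeta>0$. Constants in this proof may depend on these choices.

Let $\varphi_v$ be the density of $\mathcal N(0,v)$, and let $t_k=k/L$. For $0\le k<L$, define
$$a_k^2=\mathbb E\,\varphi_{1-t_k}(\sqrt{t_k}\,Z)^2=\frac1{2\pi\sqrt{1-t_k^2}},\qquad\chi_k=\frac{\varphi_{1-t_k}}{a_k}.$$
The following quantities are functions of $k$ and $u\in\mathbb R^p$:
$$\vartheta_i=\theta_i\,\chi_k(\langle u,\xi_i\rangle),\qquad T=\frac1p\sum_i\vartheta_i(\xi_i\xi_i^\top-I),\qquad G=(T-\zeta I)^{-1},$$
$$m=\frac{\operatorname{tr}G}p,\qquad\Sigma_k(u)=\frac{\operatorname{Im}G+\iota I}{p\,(\operatorname{Im}m+\iota)}.$$
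The matrix $\operatorname{Im}G$ is positive semidefinite, and $\|G\|_{\rm op}\le1/\operatorname{Im}\zeta$. So $\Sigma_k(u)$ always has trace one and eigenvalues in $[c/p,C/p]$.

Given the data, let $\mathbb Q$ be the law of the Markov chain
$$U_0=0,\qquad U_{k+1}-U_k\sim\mathcal N\big(0,\Sigma_k(U_k)/L\big).$$
Let $U$ be $U_L$ multiplied by an independent uniform sign.

Put $\delta=\sqrt{\log n/p}$. Condition (2) says exactly that $\delta=o(\eta)$. W.h.p., $|\xi_i|^2/p=1+O(\delta)$ for all $i$. The increments of the chain are conditionally centered Gaussian, so the bounds on $\Sigma_k$ give properties 2 and 3. They also give $|U_k|^2=t_k+O(\delta)$ for all $k$, outside a set of $\mathbb Q$-probability $n^{-2}$. It remains to prove property 1.

**Step 1: deleting one sample.** A superscript $(i)$ denotes the same construction with $\theta_i$ set to zero. It does not involve $\xi_i$. For every $k$ and $u$ we have $\|T-T^{(i)}\|_F\le C\eta$. The resolvent identity then gives
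$$\|G-G^{(i)}\|_F+\sqrt p\,|m-m^{(i)}|+p\,\|\Sigma_k-\Sigma_k^{(i)}\|_F\le C\eta.$$
For $\|B\|_{\rm op}<1$, the likelihood ratio of $\mathcal N(0,I+B)$ with respect to $\mathcal N(0,I)$ has second moment $\det(I-B^2)^{-1/2}$. Each transition of our chain corresponds to some $B$ with $\|B\|_F\le C\eta$, so this second moment is at most two. By the Cauchy–Schwarz inequality, every set $E$ of paths satisfies
$$\mathbb Q(E)\le2^{L/2}\,\mathbb Q^{(i)}(E)^{1/2}.\tag{8}$$

Let $E_i$ be the set of paths such that, at $u=U_k$ for some $k$,
$$\big|\xi_i^\top G^{(i)}\xi_i/p-m^{(i)}\big|>C\delta.$$
Under $\mathbb Q^{(i)}$, the path and the matrices $G^{(i)}$ are independent of $\xi_i$. The Hanson–Wright inequality gives $\mathbb E\,\mathbb Q^{(i)}(E_i)\le n^{-10}$ for large $C$. So w.h.p. $\mathbb Q^{(i)}(E_i)\le n^{-6}$ for all $i$, and (8) gives $\mathbb Q(\bigcup_iE_i)=O(n^{-2})$.

Call a path *typical* if it lies in no $E_i$ and satisfies $|U_k|^2=t_k+O(\delta)$ for all $k$.

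**Step 2: the variance seen by each sample.** Fix a typical path and take $u=U_k$. We have
$$T=T^{(i)}-\vartheta_iI/p+\vartheta_i\xi_i\xi_i^\top/p.$$
The middle term changes the resolvent by $O(1/p)$ in operator norm. The Sherman–Morrison formula therefore gives, uniformly in $i$,
$$\frac{\xi_i^\top G\xi_i}p=\frac{m+O(\delta)}{1+\vartheta_i(m+O(\delta))}=m-\vartheta_im^2+o(\eta).\tag{9}$$

By symmetrization and contraction,
$$\sup_{|u|\le2}\Big|\frac1p\sum_i\theta_i^2\chi_k(\langle u,\xi_i\rangle)^2-\mathbb E\,\chi_k(|u|Z)^2\Big|=O_P(\eta).$$
Hence $\frac1p\sum_i\vartheta_i^2=1+o(1)$ on typical paths. Take the trace of $TG=I+\zeta G$, and use (9) and the last bound in (4):
$$1+\zeta m=\frac1p\sum_i\vartheta_i\Big(\frac{\xi_i^\top G\xi_i}p-m\Big)=-m^2+o(1).$$
Equivalently, $(m-m_0)(m-1/m_0)=o(1)$. Since $\operatorname{Im}m\ge0>\operatorname{Im}(1/m_0)$, we conclude that $m=m_0+o(1)$. Taking imaginary parts in (9) now gives
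$$\xi_i^\top\Sigma_k(U_k)\,\xi_i=1+\alpha\,\theta_i\,\chi_k(\langle U_k,\xi_i\rangle)+o(\eta),\qquad\alpha=\frac{2(1-\epsilon)}{1+\epsilon}.\tag{10}$$

**Step 3: summing the gains.** Fix $i$, and put $X_k=\langle U_k,\xi_i\rangle$ and $v_k=\xi_i^\top\Sigma_k(U_k)\xi_i\in[c,C]$. Under $\mathbb Q$,
$$X_{k+1}=X_k+\sqrt{v_k/L}\,Z_k$$
with independent standard normal $Z_k$. By (10), $X_k-L^{-1/2}\sum_{j<k}Z_j\to0$ in $L^2$. Hence $\mathbb E_{\mathbb Q}\chi_k(X_k)^2\to1$, uniformly in $i$.

Let $W(v,x)=\mathbb E|x+\sqrt vZ|$. Then $\partial_vW=\varphi_v(x)$, and $\partial_v^2W$ is bounded when $v$ is bounded away from zero. Conditionally on the path up to step $k$, the mean of $W(1-t_{k+1},X_{k+1})$ is
$$W\Big(1-t_k+\frac{v_k-1}L,\,X_k\Big)=W(1-t_k,X_k)+\frac{v_k-1}L\,a_k\chi_k(X_k)+O\big((v_k-1)^2\big).$$
Insert (10), take expectations and sum over $k$. Atypical paths contribute $O(n^{-2})=o(\eta)$. Since $W(1,0)=\rho$ and $W(0,x)=|x|$, we obtain, uniformly in $i$,
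$$\mathbb E_{\mathbb Q}|X_L|=\rho+e'\theta_i+o(\eta),\qquad e'=\frac\alpha L\sum_{k<L}a_k.$$
As $\epsilon\to0$ and $L\to\infty$, the constant $e'$ tends to $\frac2{\sqrt{2\pi}}\int_0^1(1-t^2)^{-1/4}dt=e_2$. This proves property 1. The only properties of $\theta$ that we used are those in (4), so the proof also applies to $-\theta$. ∎

### D.3 Few neurons cannot cancel: Proof of Lemma 5

Put $\epsilon=\kappa/10$, $J=\lceil\epsilon^{-2}\log(N/\epsilon^2)\rceil$, $v_j=u_j^{\otimes J}$ and $q_j=q(u_j)$. Let $B=\sum_jc_jv_jv_j^\top$, a matrix of rank at most $N$.

The orthonormal Hermite coefficient of $\sigma$ of degree $2J$ has absolute value $(2J-3)!!/\sqrt{2\pi(2J)!}\asymp J^{-5/4}$. Keeping only this degree gives
$$\|g\|_2^2\ge cJ^{-5/2}\sum_{j,l}c_jc_l\langle u_j,u_l\rangle^{2J}=cJ^{-5/2}\|B\|_F^2.\tag{11}$$

For $t\in[-1,1]$, let $B_t=\sum_{j:\,q_j\ge t+\epsilon}|c_j|v_jv_j^\top$. Let $P_t$ be the projection onto its eigenspaces with eigenvalue at least $\epsilon/N$. Since $B_t$ has rank at most $N$,
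$$\sum_{j:\,q_j\ge t+\epsilon}|c_j|\big(1-v_j^\top P_tv_j\big)=\operatorname{tr}\big((I-P_t)B_t\big)\le\epsilon.$$
If $q_l\le t$ and $q_j\ge t+\epsilon$, then $|u_l\pm u_j|\ge\epsilon$, because $q$ is even and 1-Lipschitz. So $|\langle u_l,u_j\rangle|\le1-\epsilon^2/2$, and for such $l$,
$$v_l^\top P_tv_l\le\frac N\epsilon\,v_l^\top B_tv_l\le\frac N\epsilon\,e^{-J\epsilon^2}\le\epsilon.$$
Combining the last two displays yields
$$\sum_{j:\,q_j>t}c_j\le\operatorname{tr}(P_tB)+2\epsilon+\sum_{j:\,t<q_j<t+\epsilon}|c_j|.$$
Both $|\operatorname{tr}(P_tB)|$ and $|\sum_jc_j|=|\operatorname{tr}B|$ are at most $\sqrt N\|B\|_F$. Integrate over $t\in[-1,1]$. The left side becomes $\sum_jc_j(q_j+1)$, so
$$\kappa\le3\sqrt N\,\|B\|_F+5\epsilon.$$
Thus $\|B\|_F\ge\kappa/(6\sqrt N)$, and (11) proves the lemma. ∎
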